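# Reveal–Remask: A Sharp Quadratic Limit for Admissible Token Orders with Bounded Reward Tilt

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion training keeps its Bayes-optimal denoiser whenever the probability of a training mask depends only on the tokens it leaves visible. Call a token order *admissible* if this holds after every reveal, on the support of the data. Orders computed from the visible state are admissible, but so are some that consult hidden tokens. We determine how much the latter can gain under a bounded reward tilt.

Suppose an admissible teacher reveals $T$ tokens one at a time, reweighting a visible-state policy by $e^{\beta r}$, where $r\in[0,1]$ may depend on the whole example. A visible-state policy with remasking then reproduces the teacher's final state on every example, within total variation $\varepsilon$, using $O\big((T+T^2\sinh^2(\beta/2))/\varepsilon^2\big)$ expected reveals. At $\varepsilon=1/4$ this is optimal up to an absolute constant, for every $T$ and $\beta$. The matching example uses sufficiently long three-letter sequences and a data law without full support.

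Polynomial bounds survive without any restriction on the tilt. If every token the teacher reveals has conditional probability at least $\eta$, then $O(T^3/(\eta\varepsilon^2))$ reveals suffice on average over the data. If the teacher is admissible on all sequences over a vocabulary $V$, then $O(|V|T^4/\varepsilon^3)$ suffice on every example. All bounds count reveals rather than computation.

## 1 Introduction

A masked diffusion model can fill in a sequence in any order, and the choice matters for both decoding and training [3]. Progressive unmasking builds training states by running the decoder's ordering rule on a clean example [2]. DPRM adds a reward tilt to that rule [1]. Other methods go further and compute an order from the clean example itself [4–6]. During training the example is available, so it is natural to use it.

The risk is that the mask then carries information about the tokens it hides. Following Kim et al. [2], Bu et al. [1] prove two safeguards. First, a policy that sees only the visible state produces the same state marginals in training as in idealized inference. Second, the Bayes denoiser is preserved by every masking process whose probabilities depend only on the visible tokens. The second hypothesis is weaker than the first. It constrains the law of each mask, but allows individual decisions to consult the hidden tokens. This leaves a question:

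*how much can an ordering rule gain from the hidden tokens while satisfying that hypothesis?*

An exponential gain looks possible. Each step may change the odds of a position by $e^\beta$, so $T$ steps may change the probability of a trajectory by $e^{\beta T}$. Coverage gaps of this kind drive the conditional exponential separation between reward-guided and confidence-based training in [1].

We show that the gain is at most quadratic, and that quadratic gains occur. At constant accuracy, the worst-case number of reveals needed to replace such a teacher by a procedure with no access to hidden tokens is

$$
\Theta\big(T+T^2\sinh^2(\beta/2)\big).
$$

The upper bound comes from a random walk that reveals and remasks tokens. The walk cannot compute the teacher's decisions. Those decisions nevertheless form a low-energy flow in the walk's electrical network, and the existence of this flow controls both running time and output error. Backtracking walks of this type originate with Sinclair and Jerrum [15] and were recently applied to guided generation [16, 17]. Those analyses use weights that approximate future values, an assumption we do not make.

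For the lower bound, we construct a teacher that exposes a bias of order $1/T$ using $T$ tokens, when $\beta$ is fixed. Any procedure without access to hidden tokens needs order $T^2$ reads to detect that bias. The teacher uses the sign of the bias in its decisions, yet the posterior given its current state is exactly the ordinary conditional law at every step.

It is known that a single missing-at-random observation need not arise from sequential observation [8, 9]. We are not aware of earlier quantitative bounds, in either direction, for processes that satisfy the condition after every reveal. Appendix B compares the closest results.

## 2 Reveal–Remask as a Visible-State Simulator

### 2.1 A Generic View of Teachers and Blind Procedures

Fix a prompt, a finite vocabulary $V$, and a data law $p$ on $V^L$ with support $\mathcal X$. A *state* is a pair $(U,x_U)$, where $U\subseteq[L]$ is the set of visible positions. Fix a horizon $1\le T\le L$.

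A *teacher* is a family of distributions $\pi(\cdot\mid U,x)$ on $[L]\setminus U$. On an example $x\in\mathcal X$, it starts at $U_0=\varnothing$ and repeatedly adds one position drawn from $\pi$. Write $\alpha_t^x$ for the law of $U_t$. A *visible-state policy* is a teacher that depends only on $(U,x_U)$.

The teacher is **admissible** if there is a function $\alpha$ on states such that

$$
\alpha_t^x(U)=\alpha(U,x_U)\qquad(x\in\mathcal X,\ |U|=t\le T).
\tag{1}
$$

This is the factorization behind minimizer preservation in [1, 2], imposed on the examples that can occur. By Bayes' rule, it is equivalent to the posterior of $X$ given the time-$t$ state being $p(\cdot\mid X_U=x_U)$.

The teacher is **$\beta$-tilted** if, for some visible-state policy $q_0$,

$$
\pi(i\mid U,x)\ \propto\ q_0(i\mid U,x_U)\,e^{\beta r(i;U,x)},\qquad r(i;U,x)\in[0,1].
\tag{2}
$$

This is the Gibbs ordering rule of [1] with a general bounded score, which may depend on the entire example. It implies

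$$
\sum_i\frac{\pi(i\mid U,x)^2}{q_0(i\mid U,x_U)}\le 1+\kappa
\tag{3}
$$

with $\kappa=\kappa_\beta:=\sinh^2(\beta/2)$. Indeed, as observed in [1], a weight in $[1,e^\beta]$ with mean $\mu$ has variance at most $(e^\beta-\mu)(\mu-1)\le\kappa_\beta\mu^2$. Throughout, $0/0=0$.

A **blind procedure** is a randomized algorithm that knows $p$ and the teacher, but learns about $x$ only by reading positions. It may use unlimited memory and computation. Its *cost* is the expected number of positions read.

To simulate the teacher, the procedure outputs $T$ of the positions it has read and masks the rest. We write $\nu^x$ for the law of this output and compare it with $\alpha_T^x$. Thus the object being reproduced is the full training pair, consisting of a state and its example.

### 2.2 The reveal–remask walk

Choose checkpoints $0=t_0<\dots<t_H=T$ and an exit rate $\lambda>0$. Abbreviate $\alpha(U,x_U)$ to $\alpha(U)$. For sets $W\subset U$ at consecutive checkpoints, let $Q(W,U)$ be the probability that $q_0$, run on $x$ from $W$, reaches $U$. Define

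$$
\operatorname{in}(U)=\sum_W\alpha(W)Q(W,U),\qquad
\operatorname{out}(U)=\begin{cases}\alpha(U),&|U|<T,\\ \lambda\,\alpha(U),&|U|=T,\end{cases}
$$

with $\operatorname{in}(\varnothing)=0$.

> **Algorithm 1: Reveal–Remask.** Start at $U=\varnothing$ and repeat:
>
> 1. With probability $\operatorname{in}(U)/(\operatorname{in}(U)+\operatorname{out}(U))$, remask to a set $W$ drawn with probability $\alpha(W)Q(W,U)/\operatorname{in}(U)$.
> 2. Otherwise, output $U$ if $|U|=T$, and run $q_0$ to the next checkpoint if $|U|<T$.

By (1), every probability used at $U$ is a function of $(U,x_U)$. Algorithm 1 is therefore a visible-state policy with remasking, and in particular a blind procedure.

**Computational cost.** If every time is a checkpoint, a move uses $O(T)$ evaluations of $\alpha$ and $q_0$. We do not claim that $\alpha$ can be evaluated efficiently for every teacher.

## 3 Theory and Implications

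We state a simulation bound, a matching example, and an extension to arbitrary tilts. Proofs are in Appendix C.

**Simulation under bounded tilt.**

**Theorem 3.1 (Quadratic simulation).** *Let an admissible teacher satisfy (3) for some visible-state policy $q_0$ and some $\kappa>0$. For every $\varepsilon\in(0,1]$, there are checkpoints and an exit rate such that, on every $x\in\mathcal X$, Algorithm 1 satisfies*

$$
\chi^2(\nu^x\,\|\,\alpha_T^x)\le\varepsilon^2,
\qquad
\mathbb E[\text{number of reveals}]\le\frac{174\,(T+\kappa T^2)}{\varepsilon^2}.
$$

*In particular, $\mathrm{TV}(\nu^x,\alpha_T^x)\le\varepsilon/2$.*

The bound does not depend on the sequence length, the vocabulary or the data law.

It also limits coverage gains. Suppose the teacher reaches a family $\mathcal R$ of time-$T$ states with probability $a\ge a_0$. Cauchy–Schwarz gives $|\nu^x(\mathcal R)-a|\le\varepsilon\sqrt a$. With $\varepsilon^2=a_0/4$, the walk reaches $\mathcal R$ with probability at least $a/2$ after $O((T+\kappa T^2)/a_0)$ expected reveals. This holds however rarely $q_0$ itself visits $\mathcal R$.

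An exponential advantage over one particular rule, such as confidence ordering in [1], remains possible. At fixed $\beta$, however, an admissible teacher cannot have such an advantage over all blind procedures.

**A matching example.**

**Theorem 3.2 (Sharpness).** *There are absolute constants $c_1,C_1>0$ with the following property. For every $\beta>0$, every $T\ge1$ and all sufficiently large $L$, there are a law $p$ on $\{+,-,0\}^L$ and an admissible $\beta$-tilted teacher, with uniform $q_0$, such that:*

1. *Every blind procedure with $\mathbb E_p\,\mathrm{TV}(\nu^X,\alpha_T^X)\le1/4$ has average cost at least $c_1(T+\kappa_\beta T^2)$.*
2. *If $T\ge C_1/\min(\beta,1)^2$, there is an unbiased sign $\theta(X)$ that can be recovered from the teacher's time-$T$ state with probability greater than $0.9$. Every blind procedure that recovers it with probability at least $0.65$ has average cost at least $c_1\kappa_\beta T^2$.*

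Hence the marginal-agreement mechanism of [1, 2] accounts for only part of the class covered by minimizer preservation. Some admissible orders produce states whose information a visible-state policy needs quadratically more reveals to match.

Together, the two theorems locate the transition. At constant accuracy, the worst-case overhead stays bounded exactly when $\beta=O(T^{-1/2})$. The cost is $\Theta(\beta^2T^2)$ for $T^{-1/2}\le\beta\le1$, and $\Theta(e^\beta T^2)$ for $\beta\ge1$.

**Teachers with arbitrary tilt.** A state with $t$ visible tokens has only $t$ immediate predecessors. Consequently, admissibility itself limits how strongly a teacher can depend on tokens it does not reveal.

**Theorem 3.3 (Polynomial simulation without a tilt bound).** *Let the teacher be admissible and let $\varepsilon\in(0,1]$.*

1. *Suppose $p(x_i\mid x_U)\ge\eta>0$ whenever the teacher, with positive probability, reaches $(U,x_U)$ and next reveals $x_i$. Then some blind procedure has $\mathbb E_p\,\mathrm{TV}(\nu^X,\alpha_T^X)\le\varepsilon$ and average cost at most $8T^3/(\eta\varepsilon^2)$.*
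2. *Suppose $\mathcal X=V^L$. Then some blind procedure has $\mathrm{TV}(\nu^x,\alpha_T^x)\le\varepsilon$ and cost $O(|V|T^4/\varepsilon^3)$ on every $x$.*

**Role of the assumptions.** Admissibility at the final time alone is not enough for Theorem 3.1. Let the positions be the nonroot vertices of a binary tree of depth $T$, and let $x$ mark one uniformly random leaf. A teacher that walks to the marked leaf satisfies (3), along its path, with $\kappa=1$ relative to a uniform downward walk. Its final state determines $x$, so (1) holds at time $T$. Yet a blind procedure needs $\Omega(2^T)$ reads to find the leaf.

Theorem 3.2, in turn, uses general bounded scores. If $r$ is the exact Doob process reward of a single terminal reward in $[0,1]$, the whole trajectory has density at most $e^\beta$ relative to $q_0$. An admissible teacher of that special form can be simulated with $e^\beta T$ expected reveals, by accepting a base state $U$ with probability $\alpha(U)/(e^\beta Q(\varnothing,U))$, with checkpoints $0$ and $T$.

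## 4 Conclusion, Limitation and Future Work

An admissible teacher with bounded tilt can benefit from hidden tokens, but its $T$ reveals are worth at most order $T+T^2\sinh^2(\beta/2)$ blind reveals at constant accuracy. This rate is attained for every horizon and temperature, and a memoryless remasking policy achieves it.

Three questions remain open here. First, our example has restricted support, and we do not prove a superlinear lower bound for teachers admissible on all of $V^L$. Second, for $\beta\ge1$ the example satisfies the hypothesis of Theorem 3.3(1) with $\eta=\Theta(e^{-\beta})$. It therefore gives $\Omega(T^2/\eta)$, a factor $T$ below that upper bound. Third, we have not shown that the dependence on $\varepsilon$ is optimal.

## References

[1] D. Bu, W. Huang, A. Han, S. Wu, H.-S. Wong, Q. Zhang, T. Suzuki, and A. Nitanda. DPRM: A plug-in token-ordering module for discrete diffusion models. arXiv:2604.24357, 2026.

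[2] J. Kim, J. Geuter, D. Alvarez-Melis, S. Kakade, and S. Chen. Stop training for the worst: Progressive unmasking accelerates masked diffusion training. arXiv:2602.10314, 2026.

[3] J. Kim, K. Shah, V. Kontonis, S. Kakade, and S. Chen. Train for the worst, plan for the best: Understanding token ordering in masked diffusions. ICML, 2025.

[4] H. Asano, T. Kozuno, K. Saito, and Y. Baba. Where-to-Unmask: Ground-truth-guided unmasking order learning for masked diffusion language models. arXiv:2602.09501, 2026.

[5] C. Hong, S. Lee, and J. C. Ye. Unifying masked diffusion models with various generation orders and beyond. arXiv:2602.02112, 2026.

[6] Z. Wang, J. Shi, N. Heess, A. Gretton, and M. Titsias. Learning-order autoregressive models with application to molecular graph generation. ICML, 2025.

[7] D. B. Rubin. Inference and missing data. *Biometrika* 63, 1976.

[8] J. M. Robins and R. D. Gill. Non-response models for the analysis of non-monotone ignorable missing data. *Statistics in Medicine* 16, 1997.

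[9] R. D. Gill, M. J. van der Laan, and J. M. Robins. Coarsening at random: Characterizations, conjectures, counter-examples. *Proc. First Seattle Symposium in Biostatistics*, 1997.

[10] R. D. Gill and P. D. Grünwald. An algorithmic and a geometric characterization of coarsening at random. *Annals of Statistics* 36, 2008.

[11] R. Jain and H. Klauck. The partition bound for classical communication complexity and query complexity. CCC, 2010.

[12] R. Jain, T. Lee, and N. K. Vishnoi. A quadratically tight partition bound for classical communication complexity and query complexity. arXiv:1401.4512, 2014.

[13] R. Kothari, D. Racicot-Desloges, and M. Santha. Separating decision tree complexity from subcube partition complexity. arXiv:1504.01339, 2015.

[14] A. Ambainis, M. Kokainis, and R. Kothari. Nearly optimal separations between communication (or query) complexity and partitions. CCC, 2016.

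[15] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation* 82, 1989.

[16] D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv preprint, 2025.

[17] K. Jeon, T.-D. Vuong, and M. Tao. VGB for masked diffusion model: Efficient test-time scaling for reward satisfaction and sample editing. arXiv:2606.28301, 2026.

[18] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[19] M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics* 41, 1970.

## Appendix A: Supplement Roadmap

Appendix B discusses earlier work. Appendix C proves the three theorems as follows.

| Result | Required structure | Proof route |
|---|---|---|
| Theorem 3.1 | Admissibility and (3) | The teacher supplies a test flow for an electrical network (C.1). |
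| Theorem 3.2 | Two letter compositions | Prescribe admissible marginals, then bound the transitions between them (C.2). |
| Theorem 3.3 | Admissibility, with a probability floor or full support | Count predecessors, then smooth and apply minimax (C.3). |

## Appendix B: Extended Related Work

**Missingness at random.** At one fixed time, (1) is the missing-at-random condition [7]. Robins and Gill [8] introduced sequential observation procedures as a model for it, and it is known that these do not generate every such mechanism [8, 9]. Gill and Grünwald [10] characterize coarsening at random through uniform multicovers. These works concern a single observation. We require a nested sequence of observations and count the extra reads needed to reproduce the last one.

**Subcube partitions.** For full support and a fixed time, the weights $\alpha$ form a fractional subcube partition, as in the partition bound of Jain and Klauck [11]. Mixtures of integral partitions admit a quadratic decision-tree simulation [12], and the separations in [13, 14] show this to be nearly tight. These results do not imply ours. Fractional partitions need not be such mixtures, and the separating partitions are not required to grow one coordinate at a time.

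**Backtracking and atypical samples.** The walk in Algorithm 1 follows the backtracking idea of [15], used with process verifiers in [16] and on masked states in [17]. Our weights are forward marginals of a teacher whose transitions are unavailable to the walk. The electrical tools are standard [18]. The lower bound uses the classical observation that an atypically unbalanced sample has a large likelihood ratio, which also underlies finite-memory testing [19]. The additional work is to produce such samples with bounded tilt while keeping (1) exact at every step.

## Appendix C: Formal Statements and Proofs

### C.1 Proof of the simulation theorem

We use the following facts [18, Chapter 2]. Consider a finite connected network with conductances $c_e$. Run its random walk from a vertex $o$ until it hits a vertex $\partial$.

- **(N1)** The expected net edge crossings form a unit flow from $o$ to $\partial$. This flow minimizes the energy $\sum_e f_e^2/c_e$ among all such unit flows. The minimum is the effective resistance $R_{\rm eff}$.
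- **(N2)** The expected number of steps is at most the commute time $2R_{\rm eff}\sum_e c_e$.

#### Step 1: the teacher as a flow

Fix $x\in\mathcal X$. For sets at consecutive checkpoints, let $F(W,U)$ be the probability that the teacher visits both. Define

$$
\mathcal E(x)=\sum_{h=1}^H\ \sum_{|W|=t_{h-1},\,|U|=t_h}\frac{F(W,U)^2}{\alpha(W)Q(W,U)}.
$$

**Proposition C.1 (Energy controls error and time).** *If the teacher is admissible and $\mathcal E(x)<\infty$, then Algorithm 1 satisfies*

$$
\chi^2(\nu^x\,\|\,\alpha_T^x)\le\lambda\,\mathcal E(x),
\qquad
\mathbb E[\text{moves}]\le2(H+\lambda)\big(\mathcal E(x)+1/\lambda\big).
$$

*Proof.* Give the edge $(W,U)$ conductance $\alpha(W)Q(W,U)$. Join each set $U$ of size $T$ to a new vertex $\partial$ with conductance $\lambda\alpha(U)$. Because $Q$ is stochastic, the backward and forward conductances at $U$ sum to $\operatorname{in}(U)$ and $\operatorname{out}(U)$, respectively. Algorithm 1 is thus the network walk from $\varnothing$ to $\partial$, and it outputs the last vertex before $\partial$. The total conductance is $H+\lambda$.

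Extend $F$ by $F(U,\partial)=\alpha(U)$. At each set $U\ne\varnothing$, both inflow and outflow equal $\alpha(U)$. Hence $F$ is a unit flow, with energy $\mathcal E(x)+1/\lambda$. Since this is finite, $\partial$ lies in the component of $\varnothing$, to which we restrict. By (N1),

$$
R_{\rm eff}\le\mathcal E(x)+1/\lambda.
$$

The time bound follows from (N2).

The walk crosses $(U,\partial)$ at most once, so the minimizing flow on this edge is $\nu^x(U)$. Keeping only these edges in its energy gives

$$
\frac{1+\chi^2(\nu^x\,\|\,\alpha_T^x)}{\lambda}
=\sum_{|U|=T}\frac{\nu^x(U)^2}{\lambda\,\alpha(U)}
\le R_{\rm eff}\le\mathcal E(x)+\frac1\lambda .\qquad\blacksquare
$$

#### Step 2: choosing the checkpoints

**Lemma C.2 (Block energy).** *If (3) holds and consecutive checkpoints differ by at most $k$, then $\mathcal E(x)\le H(1+\kappa)^k$.*

*Proof.* Fix $W$. Let $\pi(\gamma)$ and $q_0(\gamma)$ be the probabilities of a reveal path $\gamma$ from $W$ to the next checkpoint. Summing over the last reveal first and applying (3) repeatedly gives

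$$
\sum_\gamma\frac{\pi(\gamma)^2}{q_0(\gamma)}\le(1+\kappa)^k .
$$

By Cauchy–Schwarz over the paths that end at $U$,

$$
\frac{F(W,U)^2}{\alpha(W)Q(W,U)}\le\alpha(W)\sum_{\gamma:\,W\to U}\frac{\pi(\gamma)^2}{q_0(\gamma)}.
$$

Sum over $U$, $W$ and $h$. $\blacksquare$

*Proof of Theorem 3.1.* Use blocks of length $k=\min(T,\lceil1/\kappa\rceil)$, the last possibly shorter. Then $H\le2T/k$. Since $\kappa(k-1)\le1$, Lemma C.2 gives

$$
\mathcal E(x)\le\bar{\mathcal E}:=eH(1+\kappa).
$$

Set $\lambda=\varepsilon^2/\bar{\mathcal E}\le1$. Proposition C.1 gives $\chi^2\le\varepsilon^2$ and at most $8H\bar{\mathcal E}/\varepsilon^2$ expected moves. Each move reveals at most $k$ tokens, so the expected number of reveals is at most

$$
\frac{32e\,(1+\kappa)T^2}{k\,\varepsilon^2}.
$$

If $k=\lceil1/\kappa\rceil$, then $(1+\kappa)/k\le2\kappa$. If $k=T$, then $(1+\kappa)T^2/k\le T+\kappa T^2$. Finally, $64e<174$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. $\blacksquare$

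### C.2 Proof of the sharpness theorem

Set

$$
\beta_0=\min(\beta,1),\qquad c=\frac{\beta_0}{20000},\qquad \rho=\frac1{1+e^{\beta-\beta_0/2}}.
$$

We will use

$$
1/\rho\ge e^\beta/2,\qquad \kappa_\beta=\tfrac14e^\beta(1-e^{-\beta})^2\le\tfrac14e^\beta\beta_0^2.
\tag{4}
$$

In Steps 1–5, assume $c^2T\ge16000$, which defines $C_1$. Put

$$
s=\frac{80}{cT}\le\frac c{200},\qquad
A=\Big\lfloor\frac{\rho(1+s)L}2\Big\rfloor,\qquad
B=\Big\lfloor\frac{\rho(1-s)L}2\Big\rfloor .
$$

Let $\mathcal X_+$ consist of the strings with $A$ pluses, $B$ minuses and zeros elsewhere. Define $\mathcal X_-$ by swapping $A$ and $B$. For large $L$ these sets are disjoint, and every letter occurs at least $T$ times. Let $p$ be uniform on their union, and let $\theta(x)=\pm1$ record which set contains $x$. All limits below take $L\to\infty$ with $T$ and $\beta$ fixed.

#### Step 1: a reference count with a wide distribution

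Draw $u$ uniformly from $[u_-,u_+]=[\frac12-c,\frac12+c]$, then toss independent coins with head probability $u$. Let $w_n(j)$ be the probability of $j$ heads in $n$ tosses. Let $g_n(j)$ be the conditional probability that the next toss is a head. Then

$$
w_n(n-j)=w_n(j),\qquad g_n(n-j)=1-g_n(j),\qquad |g_n(j)-\tfrac12|\le c .
$$

**Lemma C.3 (Tail ratio).** *For $n<T$ and $n/2\le j\le n$,*

$$
\sum_{i\ge j}w_n(i)\le4cT\,w_n(j).
$$

*Proof.* Put $G(u)=\Pr(\mathrm{Bin}(n+1,u)>j)$. Its derivative is $(n+1)\binom nj u^j(1-u)^{n-j}$. Therefore

$$
w_n(j)=\frac{G(u_+)-G(u_-)}{2c(n+1)},\qquad\text{and also}\qquad\sum_{i>j}w_n(i)\le G(u_+).
$$

Let $P_\pm=\mathrm{Bin}(n+1,u_\pm)$. The ratio $P_-(i)/P_+(i)$ is decreasing, and it is below one exactly on $D=\{i>(n+1)/2\}$. Since $\{i>j\}$ is an upper tail contained in $D$,

$$
\frac{G(u_-)}{G(u_+)}\le\frac{P_-(D)}{P_+(D)}\le1-\mathrm{TV}(P_+,P_-).
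$$

Moreover,

$$
1-\mathrm{TV}(P_+,P_-)\le\sum_i\sqrt{P_+(i)P_-(i)}=(1-4c^2)^{(n+1)/2}\le\frac1{1+2c^2(n+1)}.
$$

It follows that $\sum_{i>j}w_n(i)\le\big(1/c+2c(n+1)\big)w_n(j)$. Add $w_n(j)$ and use $1\le1/c\le cT$. $\blacksquare$

#### Step 2: prescribed marginals and their transitions

In a string from $\mathcal X_\theta$, the number of ways to select $j$ pluses and $n-j$ minuses is $h_n^\theta(j)$, where

$$
h_n^+(j)=\binom Aj\binom B{n-j},\qquad h_n^-(j)=h_n^+(n-j).
$$

Define

$$
\tau_n=\frac{h_n^+-h_n^-}{h_n^++h_n^-},\qquad
\mu_n^\theta=w_n(1+\theta\tau_n)=\frac{2w_nh_n^\theta}{h_n^++h_n^-}.
\tag{5}
$$

Since $w_n$ is symmetric and $\tau_n$ is antisymmetric under $j\mapsto n-j$, each $\mu_n^\theta$ is a probability distribution with positive entries. For $0\le j\le n<T$, put

$$
g_n^\theta(j)=\frac{\sum_{i>j}\mu_{n+1}^\theta(i)-\sum_{i>j}\mu_n^\theta(i)}{\mu_n^\theta(j)}.
\tag{6}
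$$

Suppose these numbers lie in $[0,1]$. Consider the chain that starts at zero, moves from $j$ to $j+1$ with probability $g_n^\theta(j)$, and otherwise stays at $j$. Induction on its upper tails shows that its time-$n$ law is exactly $\mu_n^\theta$.

**Lemma C.4 (Nearly fair transitions).** *Each $g_n^\theta(j)$ converges as $L\to\infty$ to a number within $1300c$ of $1/2$.*

*Proof.* We have $h_n^+(j)/h_n^-(j)\to\big(\frac{1+s}{1-s}\big)^{2j-n}$. Hence

$$
\tau_n(j)\to\tanh\big((2j-n)\operatorname{artanh}s\big).
\tag{7}
$$

Expression (6) is continuous at these limiting values, so we work with them. Writing $\tau=\tau_n(j)$ and $g=g_n(j)$, the addition formula gives

$$
\tau_{n+1}(j+1)=\frac{\tau+s}{1+s\tau},\qquad \tau_{n+1}(j)=\frac{\tau-s}{1-s\tau}.
$$

The drift of $\tau$ under the reference count is therefore

$$
d_n(j):=g\,\tau_{n+1}(j+1)+(1-g)\,\tau_{n+1}(j)-\tau
=\frac{s(1-\tau^2)(2g-1-s\tau)}{1-s^2\tau^2}.
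\tag{8}
$$

Substitute $w_{n+1}(i)=w_n(i)(1-g_n(i))+w_n(i-1)g_n(i-1)$ into (6). Its numerator becomes

$$
w_n(j)\,g\,\big(1+\theta\tau_{n+1}(j+1)\big)+\theta\sum_{i>j}w_n(i)d_n(i).
$$

Since $1+\theta\tau_{n+1}(j+1)=(1+\theta\tau)(1+\theta s)/(1+s\tau)$, we obtain

$$
g_n^\theta(j)=g\,\frac{1+\theta s}{1+s\tau}
+\frac{\theta\sum_{i>j}w_n(i)d_n(i)}{w_n(j)(1+\theta\tau)}.
\tag{9}
$$

The first term is within $c+2s/(1-s)\le2c$ of $1/2$.

For the second term, let $j^*=\max(j,n-j)$. The function $w_nd_n$ is antisymmetric, so any terms with $j<i<n-j$ cancel. Every remaining term has $i\ge j^*$, and hence $\tau_n(i)^2\ge\tau^2$. By (8) and Lemma C.3,

$$
\Big|\sum_{i>j}w_n(i)d_n(i)\Big|
\le4cT\,w_n(j)\,(1-\tau^2)\,\frac{s(2c+s)}{1-s^2}.
$$

Now $(1-\tau^2)/(1+\theta\tau)\le2$ and $cTs=80$. The second term of (9) is thus at most $640(2c+s)/(1-s^2)\le1290c$ in absolute value. $\blacksquare$

#### Step 3: the teacher

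Suppose the current state shows $n$ nonzero tokens, of which $j$ are pluses, and let $\theta=\theta(x)$. The teacher selects the letter $0$, $+$ or $-$ with probabilities

$$
\tfrac12,\qquad \tfrac12g_n^\theta(j),\qquad \tfrac12\big(1-g_n^\theta(j)\big).
$$

It then reveals a uniformly chosen masked position carrying that letter.

**Lemma C.5 (Bounded tilt and exact admissibility).** *For all sufficiently large $L$, this teacher is well defined, $\beta$-tilted relative to uniform $q_0$, and admissible.*

*Proof.* There are finitely many count vectors, so Lemma C.4 makes all the probabilities positive for large $L$.

Divide the probability of revealing a given plus, or a given minus, by that of revealing a given zero. With $g^\theta$ denoting the limit in Lemma C.4, these two ratios converge to

$$
e^{\beta-\beta_0/2}\,\frac{2g^\theta}{1+\theta s},
\qquad
e^{\beta-\beta_0/2}\,\frac{2(1-g^\theta)}{1-\theta s}.
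$$

The logarithm of each fraction has absolute value at most $2(2600c+s)<\beta_0/2$. For large $L$, both ratios therefore lie in $(1,e^\beta)$. Set $r=0$ on zeros, and let $r$ be $\beta^{-1}$ times the logarithm of the relevant ratio elsewhere. This gives (2).

At time $t$, the number $n$ of nonzero tokens is $\mathrm{Bin}(t,\frac12)$. Given $n$, the number $j$ of pluses has law $\mu_n^\theta$. Given both counts, the visible set is uniform among the sets with those counts. By (5),

$$
\alpha_t^x(U)
=\frac{\binom tn2^{-t}\,\mu_n^\theta(j)}{h_n^\theta(j)\binom{L-A-B}{t-n}}
=\frac{\binom tn2^{1-t}\,w_n(j)}{\big(h_n^+(j)+h_n^-(j)\big)\binom{L-A-B}{t-n}}.
$$

The last expression depends only on the visible counts. Thus (1) holds exactly for finite $L$. $\blacksquare$

#### Step 4: the teacher's state identifies the sign

**Lemma C.6 (Recovery from the teacher).** *For large $L$, the time-$T$ state allows $\theta$ to be recovered with probability greater than $0.9$.*

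*Proof.* By (5), the posterior probability of $\theta=+1$ given the counts is $(1+\tau_n(j))/2$. The best guess from the counts has error $\frac12\mathbb E(1-|\tau_n(j)|)$.

After averaging over $\theta$, we have $n\sim\mathrm{Bin}(T,\frac12)$ and $j\sim w_n$. So $m=2j-n$ can be generated by drawing $u$ as in Step 1 and summing $T$ independent variables, each with mean $u-\frac12$ and variance at most $\frac12$.

With probability $19/20$, $|u-\frac12|\ge c/20$. For such $u$, Chebyshev's inequality gives

$$
\Pr\big(|m|<cT/40\mid u\big)\le\frac{800}{c^2T}\le\frac1{20}.
$$

When $|m|\ge cT/40$, the limit (7) has absolute value at least $\tanh(scT/40)=\tanh2$. The limiting error is at most $\frac12(0.1+1-\tanh2)<0.07$. $\blacksquare$

#### Step 5: blind procedures need many reads

**Lemma C.7 (Blind recovery).** *For large $L$, a blind procedure that recovers $\theta$ with probability at least $0.65$ has average cost at least $1/(2000\rho s^2)$.*

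*Proof.* Let $N=\lfloor1/(100\rho s^2)\rfloor$. First consider a procedure that reads at most $N$ positions, and pad it to read exactly $N$. Given $\theta$, the string is exchangeable. So, for any fixed value of the procedure's random seed, the letters it reads form a sample without replacement, however it chooses positions.

This sample converges in law to $N$ independent letters with probabilities $\rho(1+\theta s)/2$, $\rho(1-\theta s)/2$ and $1-\rho$. The KL divergence between the two one-letter laws is

$$
\rho s\log\frac{1+s}{1-s}\le3\rho s^2 .
$$

By Pinsker's inequality, the limiting total variation between the two samples is at most $\sqrt{3/200}<0.13$. For large $L$, every such procedure therefore succeeds with probability below $0.6$.

A procedure of average cost at most $(N+1)/20$ exceeds $N$ reads with probability at most $1/20$. It succeeds with probability below $0.65$. Finally, $(N+1)/20\ge1/(2000\rho s^2)$. $\blacksquare$

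*Proof of Theorem 3.2.* Suppose $c^2T\ge16000$. By (4),

$$
\frac1{\rho s^2}=\frac{c^2T^2}{6400\,\rho}=\Omega(\kappa_\beta T^2)
$$

with an absolute constant. Lemmas C.5–C.7 prove part 2. A simulator with average total variation at most $1/4$ recovers $\theta$ with probability greater than $0.9-0.25$. It also reads at least $T$ positions. This proves part 1.

Now suppose $c^2T<16000$. Take $s=0$, so that $A=B$ and $p$ is uniform on a single composition. Let the teacher choose the letters $0,+,-$ with probabilities $\frac12,\frac14,\frac14$. It is admissible because the law of its counts is the same on every example. Its two probability ratios converge to $e^{\beta-\beta_0/2}$, so it is $\beta$-tilted for large $L$.

Its final state contains a nonzero token with probability at least $1/2$. A simulator must therefore read one with probability at least $1/4$. Its first $N=\lfloor1/(8\rho)\rfloor$ reads contain one with probability at most $1/8$, so it makes more than $N$ reads with probability at least $1/8$. Its cost is at least $\max\big(T,1/(64\rho)\big)$.

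If $\beta\le1$, then (4) and $T<C_1/\beta^2$ give $T+\kappa_\beta T^2=O(T)$. If $\beta>1$, then $T<C_1$ and $T+\kappa_\beta T^2=O(1/\rho)$. Part 1 follows in both cases. $\blacksquare$

### C.3 Proof of the bounds for arbitrary tilt

#### Step 1: admissibility bounds the average energy

Take every time as a checkpoint, and use the visible-state policy

$$
q_0(i\mid U,x_U)=\mathbb E_p\big[\pi(i\mid U,X)\mid X_U=x_U\big].
$$

**Lemma C.8 (Predecessor bound).** *Under the hypothesis of Theorem 3.3(1), $\mathbb E_p\,\mathcal E(X)\le T^2/\eta$.*

*Proof.* Fix $U$ with $|U|=t\le T$, fix $i\in U$, and put $W=U\setminus\{i\}$. The flow on this edge is $F(W,U)=\alpha(W)\pi(i\mid W,x)$, and it is at most $\alpha(U)$. The edge's energy is therefore at most

$$
\alpha(U)\,\mathbf 1\{\alpha(W)>0\}\,\frac{\pi(i\mid W,x)}{q_0(i\mid W,x_W)}.
$$

By admissibility, every factor except $\pi$ is determined by $x_U$. The definition of $q_0$ gives

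$$
p(x_i\mid x_W)\;\mathbb E_p\big[\pi(i\mid W,X)\mid X_U=x_U\big]\le q_0(i\mid W,x_W).
$$

If this conditional expectation and $\alpha(W)$ are both positive, the teacher makes this reveal with positive probability. In that case $p(x_i\mid x_W)\ge\eta$. Hence the expected energy of the edge, given $X_U$, is at most $\alpha(U)/\eta$.

There are $t$ choices of $i$, and $\sum_{|U|=t}\alpha(U)=1$ on every example. Thus $\mathbb E_p\,\mathcal E(X)\le\sum_{t=1}^Tt/\eta\le T^2/\eta$. $\blacksquare$

*Proof of Theorem 3.3(1).* Apply Proposition C.1 with $H=T$ and $\lambda=\varepsilon^2\eta/T^2\le1$. By Jensen's inequality, the average total variation is at most $\frac12\sqrt{\lambda\,\mathbb E_p\mathcal E(X)}\le\varepsilon/2$. Each move reveals at most one token, so the average cost is at most

$$
2(T+\lambda)\Big(\frac{T^2}{\eta}+\frac1\lambda\Big)\le\frac{8T^3}{\eta\varepsilon^2}.\qquad\blacksquare
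$$

#### Step 2: smoothing and minimax

*Proof of Theorem 3.3(2).* Put $\xi=\varepsilon/3$, and let $X$ have an arbitrary law on $V^L$. Form $X'$ by independently replacing each token, with probability $\xi/T$, by a uniform letter.

Every one-token conditional probability of $X'$ is at least $\xi/(T|V|)$. The teacher is admissible for the law of $X'$, because (1) holds on all of $V^L$. Part 1 gives a procedure for $X'$ with average error at most $\xi$ and average cost at most

$$
M=\frac{8|V|T^4}{\xi^3}.
$$

A blind procedure for $X$ can run it by applying the noise to each token when that token is first read.

For fixed $x$ and $|U|=T$, admissibility gives

$$
\mathbb E\big[\alpha_T^{X'}(U)\mid X=x\big]\ \ge\ \Pr(X'_U=x_U\mid X=x)\,\alpha_T^x(U)\ \ge\ (1-\xi)\,\alpha_T^x(U).
$$

So averaging over the noise changes the target law by at most $\xi$ in total variation. For every law of $X$, some blind procedure therefore has $\mathbb E f_X\le3\xi$, where

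$$
f_x=\mathrm{TV}(\nu^x,\alpha_T^x)+\frac{\xi}{M}\cdot(\text{cost on }x).
$$

Blind procedures are mixtures of finitely many deterministic decision trees. On this simplex, each $f_x$ is continuous and convex. By the minimax theorem, one procedure satisfies $f_x\le3\xi$ for all $x$ simultaneously. On every example, its error is at most $\varepsilon$ and its cost is at most $3M=O(|V|T^4/\varepsilon^3)$. $\blacksquare$
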